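# A Pigeonhole Proof of Validity for Inductive Confidence Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inductive Confidence Machine (ICM) errs with probability at most its significance level. The usual proofs sort the strangeness values or appeal to properties of quantiles, and many also condition on the unordered data or break ties at random. This note proves the full result in one paragraph without these devices. If errors were too probable, some data sequence would contain too many examples with small p-values, and the least strange of them would have a large p-value. The ingredients are known, and the gain over the shortest existing arguments is small. We also show that the one property of the strangeness order used in the proof is necessary for validity.

## 1 Introduction

Papadopoulos, Proedrou, Vovk, and Gammerman (2002) introduced ICM, now usually called split conformal prediction, to turn a regression rule into a rule for producing predictive regions. Their main theorem (their Proposition 1) says that its p-values are valid under every i.i.d. distribution.

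Their proof first generates the data without an order, then orders them at random, and asks whether the new example is among the strangest. A line-by-line version has to justify this two-stage description and say what "among the strangest" means when there are ties. In the proof below neither question arises.

Section 2 defines ICM, and Section 3 contains the whole proof. Section 4 gives two supplements, and Section 5 compares the proof with earlier ones. First we review those earlier proofs and say what is borrowed.

One family of proofs adds random noise to break ties and shows that the resulting rank is uniform (Kuchibhotla, 2020; Mandap et al., 2026, Lemma 3.1). Another works with quantiles and distribution functions (see Angelopoulos, Barber, & Bates, 2024).

The shortest proofs combine symmetry with a deterministic bound on the number of small p-values. This method is classical for permutation tests (Hoeffding, 1952), and Harrison (2012) has a weighted version. The closest written proof I know is that of Sornwanee (2026, Lemma 1 and Corollary 1), which states the deterministic bound without proving it. Bugni, Canay, and Kim (2026, Section 3.1) justify the same bound briefly by sorting.

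The symmetry step below comes from this last family. The device of looking at the least strange rejected example is not mine either: I remember it as a folklore proof of the deterministic bound. This note merges the two into a single contradiction.

## 2 Inductive Confidence Machine

Examples are pairs $z_i=(x_i,y_i)$ in $Z:=\mathbb R^n\times\mathbb R$. Of the $l$ training examples, the first $m<l$ form the *proper training set* $T:=(z_1,\dots,z_m)$, and the other $k:=l-m$ form the *calibration set*. List the calibration examples and the new example $z_{l+1}$ as

$$w=(w_1,\dots,w_{k+1}):=(z_{m+1},\dots,z_{l+1}).$$

The *strangeness* of $w_i$ is

$$\alpha_i:=A(T,w,w_i),\qquad i=1,\dots,k+1,\tag{1}$$

where $A$ is any measurable real-valued function that does not depend on the order of the entries of its second argument. This is the full generality allowed by Papadopoulos et al. in the remark after their proof. Their two concrete choices have the form

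$$\alpha_i=\frac{|y_{m+i}-f(x_{m+i})|}{\sigma(x_{m+i})},\tag{2}$$

where $f$ is the Ridge Regression rule fitted to $T$, and $\sigma>0$ is either $1$ or an accuracy estimate fitted to $T$.

Put

$$p_j:=\frac{\#\{i=1,\dots,k+1:\alpha_i\ge\alpha_j\}}{k+1},\qquad j=1,\dots,k+1.\tag{3}$$

The *p-value* $p(y)$ of a candidate label $y$ is $p_{k+1}$ computed with $w_{k+1}=(x_{l+1},y)$. At significance level $\delta$, ICM outputs the region $\{y:p(y)>\delta\}$, so it errs exactly when $p(y_{l+1})\le\delta$.

## 3 Validity of the Predictive Regions

The following statement contains both the original theorem and the stronger assertion, for a fixed proper training set, made in its proof.

**Proposition 1.** *Let $P$ be any probability distribution on $Z$, and let $\delta>0$. Then*

$$P^{l+1}\{(z_1,\dots,z_{l+1}):p(y_{l+1})\le\delta\}\le\delta.\tag{4}$$

*Moreover, for every fixed $T$,*

$$P^{k+1}\{w:p_{k+1}\le\delta\}\le\delta.\tag{5}$$

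*Proof.* Fix $T$, put $S:=\{j:p_j\le\delta\}$, and suppose that (5) fails. Swapping $w_j$ and $w_{k+1}$ preserves $P^{k+1}$ and, by (1) and (3), swaps $p_j$ and $p_{k+1}$. So each index lies in $S$ with probability greater than $\delta$. Hence $\#S$ exceeds $\delta(k+1)$ in expectation, and therefore for some $w$. For that $w$, take $j\in S$ with the least $\alpha_j$. Every member of $S$ is counted in the numerator of $p_j$, so

$$\delta<\frac{\#S}{k+1}\le p_j\le\delta,$$

a contradiction. This proves (5), and integrating over $T$ gives (4). □

Ties and repeated examples need no separate treatment, since any minimizing $j$ will do. The set $S$ is non-empty for the chosen $w$ because $\#S>\delta(k+1)>0$. The proof of (5) applies unchanged to any exchangeable distribution of $w$.

## 4 Explicit ICM

Nothing in this section is needed for Proposition 1. We first identify the interval to which it applies.

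Use the strangeness values (2), let $0<\delta<1$, and put $r:=\lfloor\delta(k+1)\rfloor$. Let $q$ be the $r$th largest of $\alpha_1,\dots,\alpha_k$, counting repetitions, with $q:=\infty$ if $r=0$. By (3),

$$p(y)>\delta\iff\#\{i\le k:\alpha_i\ge\alpha_{k+1}\}\ge r\iff\alpha_{k+1}\le q.$$

The predictive region is therefore

$$\{y:|y-f(x_{l+1})|\le q\,\sigma(x_{l+1})\}.\tag{6}$$

Papadopoulos et al. print an open interval in their formula (6), but the endpoints are needed. If all labels are $0$, then $f=0$ and all calibration values vanish. At $\delta=k/(k+1)$ the open interval is then empty and always errs.

### Another Way of Comparing Examples

The proof of Proposition 1 uses only one fact about the order of the $\alpha_i$: every non-empty finite set has a minimal element. This fact cannot be weakened, in the following sense.

Let $\prec$ be any measurable binary relation on $Z$, read as "is less strange than". It need not be transitive or total. Replace (3) by

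$$p_j:=\frac{\#\{i=1,\dots,k+1:w_i\not\prec w_j\}}{k+1}.\tag{7}$$

This agrees with (3) when $\prec$ compares the values (2). A *cycle* is a chain $u_1\prec\dots\prec u_c\prec u_1$ with $c\ge1$. As is well known, every non-empty finite set has a minimal element exactly when there are no cycles. Indeed, a cycle has no minimal element, and in a finite set without one we can descend until an element repeats.

**Proposition 2.** *The values (7) satisfy (5) for all $P$, $k$, and $\delta>0$ if and only if $\prec$ has no cycle.*

*Proof.* If there is no cycle, repeat the proof of Proposition 1, choosing $j\in S$ such that $w_i\not\prec w_j$ for all $i\in S$.

Otherwise let $P$ be uniform on the $c$ distinct points of a shortest cycle, and take $\delta=k/(k+1)$. Given $w_{k+1}$, the events $w_i\prec w_{k+1}$ for $i\le k$ are independent, and each has probability at least $1/c$. Any one of them forces $p_{k+1}\le\delta$. Hence, for all large $k$,

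$$P^{k+1}\{p_{k+1}\le\delta\}\ge1-\left(1-\frac1c\right)^k>1-\frac1{k+1}=\delta.\qquad\square$$

For asymmetric comparisons that may have cycles, the tournament argument of Barber, Candès, Ramdas, and Tibshirani (2021) gives the weaker bound $2\delta$.

## 5 Comparison with Earlier Proofs

All the proofs use the symmetry of the data. Table 1 lists what else they use.

**Table 1.** Steps needed in addition to symmetry

| Proof | Probabilistic step | Use of the order | Treatment of $\delta$ |
|---|---|---|---|
| Papadopoulos et al. (2002) | Condition on the unordered data | Identify the largest values | Rounding |
| Mandap et al. (2026) | Add tie-breakers and show the rank is uniform | Sort, then compare two ranks | Rounding |
| Sornwanee (2026), completed as in Bugni et al. (2026) | Expectation of a count | Sort, then bound each p-value by its position | Grid levels, then all levels |
| Section 3 | Expectation of a count | One minimum in one sequence | All levels at once |

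Compared with the third row, Section 3 dispenses with the sorted list, the bound at each position, and the passage from grid levels to general ones. It uses no lemma in their place.

The folklore argument is closer still. It shows that $\#S\le\delta(k+1)$ for every $w$, treating $S=\emptyset$ separately and otherwise taking a least element, and then it averages. Section 3 is the contrapositive of that argument and saves only the case distinction. Against that version I claim a slight streamlining; I have not found a proof based on a simpler idea.

## 6 Conclusions

The validity of ICM follows from a swap of two examples, the expectation of a count, and the choice of one least element. The argument covers all distributions, all significance levels, ties, and every strangeness measure admitted in the original paper. It has fewer steps than the written proofs compared above, although its ideas are known. By Proposition 2, the only property it requires of a comparison between examples is one that validity itself forces.
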